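\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}(\mu,L,r)}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exact rank thresholds for inexact gradient projection\\ over the spectrahedron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the rank $p$ needed to minimize a smooth, strongly convex function over the spectrahedron, when the condition number is $\kappa$ and the solution has rank $r\le p$. The gradient projection method with the classical optimal step size, run with only $p$ eigenpairs per projection, converges globally on all such problems if and only if $p>(\kappa-1)r/2$. The Burer--Monteiro factorization is free of spurious second-order critical points on all such problems if and only if $p>(\kappa-1)r$. Without the trace constraint, this threshold is known to be quadratic in $\kappa$. For arbitrary first-order methods that evaluate the objective at feasible matrices of rank at most $p$, the threshold is $(\kappa-1)^2r/(4\kappa)$. Above it there is a dimension-free linear rate, and below it exponentially many evaluations are needed. Neither a warm start nor strict complementarity is assumed.
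\end{abstract}

\section{Introduction}
This paper is concerned with convex problems over the spectrahedron,
\begin{equation}\label{eq:P}
\min\{f(X):~X\in C\},\qquad C:=\{X\in\Sn:~X\succeq0,\ \tr X=1\},
\end{equation}
where $\Sn$ is the space of real symmetric $n\times n$ matrices. We write $f^*$ for the optimal value, $\Omega^*$ for the solution set, and $C_p:=\{X\in C:\rank X\le p\}$. Unless stated otherwise, $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, $\kappa:=L/\mu>1$, and the solution $X^*$ has rank at most $r$.

Projecting onto $C$ generally requires a full eigendecomposition. Aguiar, Ferreira and Prudente \cite{AFP} studied a gradient method that accepts feasible inexact projections under a relative error test. For \eqref{eq:P} they obtain these projections from $p$ leading eigenpairs, raising $p$ until the test is passed. In their experiments $p$ was typically below ten, and the number of iterations was almost that of the exact method. The savings come from $p$ being small, but their analysis gives no bound on it. We therefore ask how large $p$ has to be.

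The rank-$p$ projection onto $C$ goes back at least to \cite{KBCK}. Garber \cite{GarberPG} showed that it agrees with the exact projection near a solution at which the gradient has an eigengap, which gives local convergence. The global results we know of require either a small condition number (see \cite{KBCK,TZhang}) or a large rank. For rank-constrained problems without a trace constraint, hard thresholding works with $p$ of order $\kappa^2r$ \cite{JTK}, and Liu and Barber \cite{LB} proved that this order is necessary for the guarantee in question. The order $\kappa r$ has been reached by shrinking the retained values \cite{LB} or, up to a logarithmic term, by adaptive regularization \cite{AS}.

The picture is similar for the factorization $X=UU^T$, $U\in\R^{n\times p}$, of Burer and Monteiro \cite{BM}. Over the semidefinite cone, R.~Y.~Zhang \cite{RZhang} proved that second-order critical points are global minimizers when $p\ge r$ and $p>(\kappa-1)^2r/4$. He also showed that the quadratic dependence on $\kappa$ is unavoidable there. Thresholds linear in a condition number are known for structured problems, such as phase retrieval \cite{McRae} and MaxCut-type programs \cite{EW}.

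Frank--Wolfe-type methods can converge linearly with few eigenpairs per iteration \cite{AHHL,GarberFW,QWZ}, but these eigenpairs accumulate in the iterate. In \cite{AHHL}, periodic truncation keeps its rank at $\mathcal O(\kappa r\log\kappa)$. Lower bounds on the number of sparse projections are proved in \cite{GarberWPO}, in a model where the feasible set is an unknown polytope.

\textit{Contributions:} We show that the plain rank-$p$ projection $W$ of any matrix $V$ satisfies
\begin{equation}\label{eq:intro}
\langle V-W,Y-W\rangle\le\frac{r}{p+r}\,\|Y-W\|^2,\qquad\forall~Y\in C_r .
\end{equation}
This relative error inequality resembles the one tested in \cite{AFP}, but it holds automatically. The best constant in such an inequality is called relative concavity in \cite{LB}. For hard thresholding it equals $\frac12\sqrt{r/p}$, and $r/(p+r)$ is the optimal value, attained in \cite{LB} by a shrinkage tuned to $r/p$. On the spectrahedron, the trace constraint produces this value for all $r\le p$ at once. From \eqref{eq:intro} and matching examples we obtain three exact thresholds for $p\ge r$.
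\begin{center}
\begin{tabular}{|l|c|c|}\hline
Guarantee on all problems of the class & Threshold for $p/r$ & \\ \hline
The factorization has no spurious second-order points & $\kappa-1$ & Theorem~\ref{th:BM}\\
Gradient projection with step $2/(L+\mu)$ converges & $(\kappa-1)/2$ & Theorem~\ref{th:fixed}\\
Some first-order method querying only in $C_p$ is efficient & $(\kappa-1)^2/(4\kappa)$ & Theorem~\ref{th:oracle}\\ \hline
\end{tabular}
\end{center}
Thus the trace constraint lowers the required rank from order $\kappa^2r$ to order $\kappa r$. Moreover, the threshold of the simplest method is within a factor $2\kappa/(\kappa-1)$ of the best possible. We also treat the adaptive-rank method of \cite{AFP}. With slowly decreasing tolerances, its ranks are bounded independently of $n$, they eventually equal $\rank X^*$, and the linear rate of the exact method is retained.

\textit{Content of the paper:} Section~\ref{sec:prel} proves \eqref{eq:intro} and gives the extremal example. Section~\ref{sec:const} deals with constant step sizes, including an extension to the trace-norm ball. Section~\ref{sec:armijo} treats an Armijo-type search under quadratic growth. The factorized problem is studied in section~\ref{sec:BM}, and arbitrary first-order methods in section~\ref{sec:oracle}. Section~\ref{sec:concl} lists what remains open.

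\section{Preliminaries}\label{sec:prel}
We use the trace inner product and the Frobenius norm, and $P_C$ denotes the exact projection onto $C$. For $0<\mu<L$, let $\F$ be the class of $\mu$-strongly convex functions on $\Sn$ with $L$-Lipschitz gradient whose minimizer $X^*$ over $C$ belongs to $C_r$. Set
$$
h:=\frac{L+\mu}{2},\qquad \ell:=\frac{L-\mu}{2},\qquad q(\alpha):=\max\{|1-\alpha\mu|,\,|1-\alpha L|\}.
$$
A differentiable $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient if and only if $X\mapsto\nabla f(X)-hX$ is $\ell$-Lipschitz; the nontrivial implication is a rearrangement of \cite[Theorem~2.1.12]{Nesterov}. Since $|1-\alpha h|+\alpha\ell=q(\alpha)$, this and the optimality condition for \eqref{eq:P} give the following standard fact.

\begin{lemma}\label{le:contr}
Let $f\in\F$, $\alpha>0$ and $V^*:=X^*-\alpha\nabla f(X^*)$. Then $P_C(V^*)=X^*$, and $\|X-\alpha\nabla f(X)-V^*\|\le q(\alpha)\|X-X^*\|$ for all $X\in\Sn$.
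\end{lemma}

Section~\ref{sec:oracle} uses the extension theorem of Wells \cite{Wells} and Le~Gruyer \cite{LeGruyer}, in the form given in \cite{ALM}.

\begin{theorem}\label{th:ext}
Let $\mathcal Z\subset\Sn$, $g:\mathcal Z\to\R$ and $G:\mathcal Z\to\Sn$ satisfy, for all $X,Y\in\mathcal Z$,
\begin{equation}\label{eq:ext}
\Big|g(Y)-g(X)-\tfrac12\langle G(X)+G(Y),Y-X\rangle\Big|\le\frac{\ell}{4}\|X-Y\|^2-\frac1{4\ell}\|G(X)-G(Y)\|^2 .
\end{equation}
Then $g$ extends to a differentiable function on $\Sn$ whose gradient is $\ell$-Lipschitz and equals $G$ on $\mathcal Z$.
\end{theorem}

\subsection{Truncated projection}
\begin{definition}\label{def:T}
Let $1\le p\le n$, and let $V=\sum_{i=1}^nv_iz_iz_i^T$ with orthonormal $z_i$ and $v_1\ge\dots\ge v_n$. Let $\tau$ be the real number for which the values $w_i:=\max\{v_i-\tau,0\}$, $i\le p$, add up to one. Then $W:=\sum_{i\le p}w_iz_iz_i^T\in C_p$ is a truncated projection of $V$. The set of these matrices, over all choices of eigenvectors, is denoted by $\T_p(V)$. We also define
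$$
\Pi:=I-\sum_{i\le p}z_iz_i^T,\qquad \omega_p(V):=\max\{v_{p+1}-\tau,0\},\qquad\omega_n(V):=0 .
$$
\end{definition}

Note that $\omega_p(V)\le w_p\le1/p$. The next lemma is the main tool of the paper. It is where the equality $\tr W=\tr Y$ improves the constant.

\begin{lemma}\label{le:key}
Let $r\le p$, let $z_1,\dots,z_p$ be orthonormal, and let $W=\sum_{i\le p}w_iz_iz_i^T\in C$, where $w_i\ge w\ge0$ for all $i\le p$. Then, with $\Pi=I-\sum_{i\le p}z_iz_i^T$,
$$
w\,\langle\Pi,Y\rangle\le\frac{r}{p+r}\|W-Y\|^2,\qquad\forall~Y\in C_r .
$$
\end{lemma}
\begin{proof}
Complete $(z_i)$ to an orthonormal basis and put $w_i:=0$ for $i>p$. Write $Y=\sum_{j=1}^ny_ju_ju_j^T$ with orthonormal $u_j$ and $y_j=0$ for $j>r$. The matrix $m_{ij}:=(z_i^Tu_j)^2$ is doubly stochastic. Since $z_i^T(W-Y)u_j=(w_i-y_j)z_i^Tu_j$ and $\tr W=\tr Y$, we have
$$
\|W-Y\|^2=\sum_{i,j}m_{ij}(w_i-y_j)^2,\qquad\sum_{i,j}m_{ij}(w_i-y_j)=0,\qquad\langle\Pi,Y\rangle=\sum_{i>p}\sum_jm_{ij}y_j .
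$$
Let $t:=p/r\ge1$. These identities give $\|W-Y\|^2-(t+1)w\langle\Pi,Y\rangle=\sum_{i,j}m_{ij}c_{ij}$, where
$$
c_{ij}:=(w_i-y_j)^2+(t-1)w(w_i-y_j)-(t+1)wy_j\mathbf 1_{i>p}.
$$
We claim that $c_{ij}\ge tw^2\mathbf 1_{i\le p}-t^2w^2\mathbf 1_{j\le r}$. There are four cases.
\begin{itemize}
\item If $i>p$ and $j>r$, then $c_{ij}=0$.
\item If $i\le p$ and $j>r$, then $c_{ij}=w_i^2+(t-1)ww_i\ge tw^2$.
\item If $i>p$ and $j\le r$, then $c_{ij}=y_j^2-2twy_j\ge-t^2w^2$.
\item If $i\le p$ and $j\le r$, then $c_{ij}\ge-(t-1)^2w^2/4\ge-t(t-1)w^2$.
\end{itemize}
All row and column sums of $(m_{ij})$ equal one, so $\sum_{i,j}m_{ij}c_{ij}\ge ptw^2-rt^2w^2=0$.
\end{proof}

\begin{theorem}\label{th:rel}
Let $V\in\Sn$ and $W\in\T_p(V)$. Then:
\begin{itemize}
\item[(a)] $\langle V-W,Y-W\rangle\le\omega_p(V)\langle\Pi,Y\rangle$ for all $Y\in C$, and $\max_{Y\in C}\langle V-W,Y-W\rangle=\omega_p(V)$;
\item[(b)] if $r\le p$, then \eqref{eq:intro} holds;
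\item[(c)] if $r\le p$, $V^*\in\Sn$ and $Y:=P_C(V^*)\in C_r$, then $\|W-Y\|^2\le(1+r/p)\langle V-V^*,W-Y\rangle$. In particular,
$$
\|W-Y\|\le\Big(1+\frac rp\Big)\|V-V^*\| .
$$
\end{itemize}
\end{theorem}
\begin{proof}
The matrix $R:=V-W-\tau I$ has eigenvectors $z_i$. Its eigenvalues are $\min\{v_i-\tau,0\}$ for $i\le p$ and $v_i-\tau$ for $i>p$. Hence $RW=0$ and $R\preceq\omega_p(V)\Pi$. Since $v_1>\tau$, the largest eigenvalue of $R$ is $\omega_p(V)$. For $Y\in C$ we have $\langle V-W,Y-W\rangle=\langle R,Y\rangle$, which proves (a). Item (b) follows from (a) and Lemma~\ref{le:key} with $w=\omega_p(V)$.

If $Y=P_C(V^*)$, then $\langle V^*-Y,W-Y\rangle\le0$. Whatever the value of $p$, this is equivalent to
\begin{equation}\label{eq:basic}
\|W-Y\|^2\le\langle V-V^*,W-Y\rangle+\langle V-W,Y-W\rangle .
\end{equation}
Bounding the last term by (b) gives (c).
\end{proof}

\begin{remark}
By (a), $W$ is a feasible inexact projection in the sense of \cite[Definition~2]{AFP} exactly when $\omega_p(V)$ does not exceed the tolerance. Item (c) replaces the nonexpansiveness of $P_C$. The corresponding tight factor for hard thresholding is $1+\Theta(\sqrt{r/p})$; see \cite{ShenLi}.
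\end{remark}

The following example, built on two orthogonal flat spectra in the spirit of \cite{LB,RZhang}, gives our first two lower bounds. Let $n\ge p+r$, and let $\Pi_1,\Pi_2$ be orthogonal projectors of ranks $r,p$ with $\Pi_1\Pi_2=0$. Put $X^*:=\Pi_1/r$, $\bar X:=\Pi_2/p$, $E:=\bar X-X^*$, and
\begin{equation}\label{eq:fbar}
\bar f(X):=\frac L2\|X-X^*\|^2-\frac{L-\mu}{2}\,\frac{\langle X-X^*,E\rangle^2}{\|E\|^2}.
\end{equation}

\begin{proposition}\label{pr:ex}
The function $\bar f$ belongs to $\F$ and has minimizer $X^*\ne\bar X$. Moreover:
\begin{itemize}
\item[(i)] if $0<\alpha\mu\le r/(p+r)$, then $\bar X\in\T_p(\bar X-\alpha\nabla\bar f(\bar X))$, and $\bar X$ is the only element of this set when $\alpha\mu<r/(p+r)$;
\item[(ii)] there is $c>0$ such that, for all $X\in C_p$,
$$
\bar f(X)-\bar f(\bar X)\ge\frac\mu2\Big(\kappa-1-\frac pr\Big)\|X-\bar X\|^2-c\|X-\bar X\|^4 .
$$
\end{itemize}
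\end{proposition}
\begin{proof}
The Hessian of $\bar f$ has eigenvalue $\mu$ along $E$ and $L$ on $E^\perp$. This gives the first assertion and $\nabla\bar f(\bar X)=\mu E$. Thus $\bar X-\alpha\nabla\bar f(\bar X)=\frac{1-\alpha\mu}{p}\Pi_2+\frac{\alpha\mu}{r}\Pi_1$, and (i) follows by comparing the two coefficients.

For (ii), let $D:=X-\bar X$ and $s:=1-\langle\Pi_2,X\rangle\ge0$. Every $X\in C_p$ has $\|X\|^2\ge1/p$, so
$$
\|D\|^2=\|X\|^2-2(1-s)/p+1/p\ge2s/p .
$$
Also $0\le\langle X,X^*\rangle\le s/r$ and $\|E\|^2=1/p+1/r$. Hence $\langle D,E\rangle=-s/p-\langle X,X^*\rangle$ satisfies
$$
|\langle D,E\rangle|\le s\|E\|^2\le\tfrac12(1+p/r)\|D\|^2 .
$$
Insert this in the identity $\bar f(X)-\bar f(\bar X)=\mu\langle D,E\rangle+\frac L2\|D\|^2-\frac{L-\mu}{2}\langle D,E\rangle^2/\|E\|^2$.
\end{proof}

Taking $V=(\Pi_1+\Pi_2)/(p+r)$, $W=\bar X$ and $V^*=Y=X^*$ gives equality in Theorem~\ref{th:rel}(b) and (c).

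\section{Truncated gradient projection employing a constant step size}\label{sec:const}
The method below is the constant step size method of \cite{AFP} with truncated projections. We first keep the rank fixed, and then choose it by the error test of \cite{AFP}.

\begin{algorithm}[H]
\caption{Truncated gradient projection with constant step size}\label{alg:const}
\begin{algorithmic}
\State \textbf{Step 0:} Choose $\alpha>0$ and $X^0\in C$. Put $k=0$.
\State \textbf{Step 1:} Form $V^k:=X^k-\alpha\nabla f(X^k)$, select a rank $p_k$, and take $X^{k+1}\in\T_{p_k}(V^k)$.
\State \textbf{Step 2:} Increase $k$ by one and return to \textbf{Step~1}.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis with fixed rank}
\begin{theorem}\label{th:fixed}
Let $p_k=p\ge r$ for all $k$. For every $f\in\F$ and $X^0\in C$,
\begin{equation}\label{eq:rate}
\|X^{k+1}-X^*\|\le\Big(1+\frac rp\Big)q(\alpha)\,\|X^k-X^*\|,\qquad\forall~k\ge0 .
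\end{equation}
If $\alpha\le2/(L+\mu)$ and $n\ge p+r$, then all sequences generated by Algorithm~\ref{alg:const} converge to $X^*$, for all $f\in\F$, if and only if
\begin{equation}\label{eq:thr}
p>\Big(\frac1{\alpha\mu}-1\Big)r .
\end{equation}
This reads $p>(\kappa-1)r$ for $\alpha=1/L$, and $p>(\kappa-1)r/2$ for $\alpha=2/(L+\mu)$.
\end{theorem}
\begin{proof}
Lemma~\ref{le:contr} and Theorem~\ref{th:rel}(c) give \eqref{eq:rate}. For $\alpha\le2/(L+\mu)$ we have $q(\alpha)=1-\alpha\mu$, so the factor in \eqref{eq:rate} is less than one exactly when \eqref{eq:thr} holds. If \eqref{eq:thr} fails, then $\alpha\mu\le r/(p+r)$. By Proposition~\ref{pr:ex}(i), the constant sequence $X^k=\bar X$ is then generated for $\bar f$.
\end{proof}

For instance, if $\alpha=1/L$ and $p\ge2\kappa r$, the factor is at most $1-1/(2\kappa)$. Since $C$ has diameter at most $\sqrt2$, we get $\|X^k-X^*\|\le\epsilon$ for $k\ge2\kappa\ln(\sqrt2/\epsilon)$. Each iterate after $X^0$ takes $\mathcal O(np)$ storage.

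\begin{remark}
Strong convexity on all of $\Sn$ is not essential. Let $f(X)=\frac12\|\mathcal AX-b\|^2$ have a minimizer $X^*\in C_r$ over $C$, where $\mathcal A$ is linear. Suppose that $|\|\mathcal AH\|^2-\|H\|^2|\le\delta\|H\|^2$ for all traceless $H$ of rank at most $2p+r$. Take $\alpha=1$ and $X^0\in C_p$. Polarization gives $\langle V^k-V^*,X^{k+1}-X^*\rangle\le\delta\|X^k-X^*\|\|X^{k+1}-X^*\|$. By Theorem~\ref{th:rel}(c), the method converges linearly whenever $\delta<p/(p+r)$.
\end{remark}

\subsection{Convergence analysis with adaptive rank}
In this subsection $r=\rank X^*$ exactly, and neither $r$ nor $\mu$ is known to the method. Given tolerances $e_k>0$, let
\begin{equation}\label{eq:adapt}
p_k:=\min\{p\ge1:~\omega_p(V^k)\le e_k\}.
\end{equation}
By Theorem~\ref{th:rel}(a), this is \cite[Algorithm~3]{AFP} started from $p=1$. In the notation of that paper, the tolerance function $\gamma_1\|v-u\|^2$ with $\gamma_1^k=a_k/\|\nabla f(X^k)\|^2$ corresponds to $e_k=\alpha^2a_k$, where $(a_k)$ is summable. We first estimate the quantity being tested.

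\begin{lemma}\label{le:omega}
If $P_C(V^*)$ has rank $r\le p$, then $\omega_p(V)\le\sqrt{2r}\,\|V-V^*\|/(p+1-r)$ for all $V\in\Sn$.
\end{lemma}
\begin{proof}
Assume $\omega:=\omega_p(V)>0$, so that $p<n$. For a symmetric matrix with eigenvalues in nonincreasing order, let $\Lambda$ be the mean of the first $r$ eigenvalues minus the mean of the next $p+1-r$.

Let $\tau^*$ be the shift of Definition~\ref{def:T} for the exact projection of $V^*$. The first $r$ eigenvalues of $V^*-\tau^*I$ add up to one and the others are nonpositive. Thus $\Lambda(V^*)\ge1/r$. The first $p$ eigenvalues of $V-\tau I$ add up to one, and the first $p+1$ are at least $\omega$. Thus
$$
\Lambda(V)\le\frac{1-(p-r)\omega}{r}-\omega=\frac{1-p\omega}{r}.
$$
The Cauchy--Schwarz and Hoffman--Wielandt inequalities now give
$$
\frac{p\omega}{r}\le\Lambda(V^*)-\Lambda(V)\le\Big(\frac{p+1}{r(p+1-r)}\Big)^{1/2}\|V-V^*\| .
$$
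The result follows from $(p+1)/p^2\le2/p\le2/(p+1-r)$.
\end{proof}

\begin{theorem}\label{th:adapt}
Let $f\in\F$ with $\rank X^*=r$, let $0<\alpha<2/L$, and put $q:=q(\alpha)$. Assume that $\sum_ke_k<\infty$ and that, for some $\rho\in(q,1)$, $e_{k+1}\ge\rho e_k$ for all $k$. Then Algorithm~\ref{alg:const} with the rule \eqref{eq:adapt} satisfies:
\begin{itemize}
\item[(i)] $p_k\le r+\max\{2\sqrt r/e_0,\ \sqrt2\,r/(\rho-q)\}$ for all $k$;
\item[(ii)] $\|X^k-X^*\|=\mathcal O(q^k)$;
\item[(iii)] $p_k=r$ for all sufficiently large $k$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $d_k:=\|X^k-X^*\|$, let $\lambda$ be the least positive eigenvalue of $X^*$, and let $\Pi$ be the projector associated with $X^{k+1}$ in Definition~\ref{def:T}. The matrix $\Pi X^*=\Pi(X^*-X^{k+1})$ has rank at most $r$ and norm at most $d_{k+1}$. Using also $(X^*)^2\succeq\lambda X^*$, we obtain $\langle\Pi,X^*\rangle\le\min\{\sqrt r\,d_{k+1},\,d_{k+1}^2/\lambda\}$. Hence \eqref{eq:basic}, Lemma~\ref{le:contr} and Theorem~\ref{th:rel}(a) yield
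\begin{equation}\label{eq:dk}
d_{k+1}\le qd_k+e_k\min\{\sqrt r,\ d_{k+1}/\lambda\}.
\end{equation}
Put $B:=\max\{\sqrt2/e_0,\sqrt r/(\rho-q)\}$. Then $d_0\le Be_0$, and $d_k\le Be_k$ implies
$$
d_{k+1}\le(qB+\sqrt r)e_k\le\rho Be_k\le Be_{k+1}.
$$
Therefore $\|V^k-V^*\|\le d_k\le Be_k$ for all $k$. By Lemma~\ref{le:omega}, the test in \eqref{eq:adapt} is passed by $p=\min\{n,r+\lfloor\sqrt{2r}B\rfloor\}$. This proves (i).

For large $k$ we have $e_k\le\lambda/2$, and \eqref{eq:dk} gives $d_{k+1}\le q(1+2e_k/\lambda)d_k$. Since $(e_k)$ is summable, (ii) follows. Lemma~\ref{le:omega} then gives $\omega_r(V^k)=\mathcal O(q^k)$, whereas $e_k\ge\rho^ke_0$. Thus $p_k\le r$ eventually. Finally, $p_k\ge\rank X^{k+1}\ge r$ once $d_{k+1}<\lambda$.
\end{proof}

\begin{remark}
For $\alpha=1/L$, $\rho=1-1/(2\kappa)$ and $e_0\ge1/\kappa$, item (i) gives $p_k\le(3\kappa+1)r$. Both sequences in \cite[Remark~2]{AFP} have $a_{k+1}/a_k\to1$. For them the theorem applies from an index that does not depend on $n$, and before that index $p_k\le\lceil1/e_k\rceil$. In particular, linear convergence holds with these sublinear tolerances, whereas the linear rate in \cite{AFP} requires $\gamma_1^k=\gamma_2^k=0$. The exact projections may all have full rank: take $f(X)=\frac\mu2\|X-X^*\|^2$, $X^0=I/n$ and $\alpha=1/L$.
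\end{remark}

\subsection{Extension to the trace-norm ball}
Consider now the set $\{X\in\R^{m\times n}:\|X\|_*\le1\}$, where $\|\cdot\|_*$ is the sum of the singular values. Let $V=\sum_i\sigma_ia_ib_i^T$ be a singular value decomposition with nonincreasing $\sigma_i$, and let $p\le\min\{m,n\}$. In place of the truncated projection use $W:=\sum_{i\le p}w_ia_ib_i^T$, where $w_i:=\max\{\sigma_i-\tau,0\}$ and $\sum_{i\le p}w_i=1$. Here $\tau$ may be negative, so $W$ always lies on the boundary of the ball.

\begin{corollary}
Let $f$ be $\mu$-strongly convex on $\R^{m\times n}$ with $L$-Lipschitz gradient. Suppose that its minimizer $X^*$ over the ball has $\|X^*\|_*=1$ and rank at most $r<p$. Then the resulting version of Algorithm~\ref{alg:const} with $p_k=p$ satisfies
$$
\|X^{k+1}-X^*\|\le\frac{p+r}{p-r}\,q(\alpha)\,\|X^k-X^*\| .
$$
For $\alpha=2/(L+\mu)$ it converges linearly from every starting point whenever $p>\kappa r$.
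\end{corollary}
\begin{proof}
Write $Y:=X^*$. Lemma~\ref{le:contr} and \eqref{eq:basic} remain valid for the ball, so it suffices to prove $\langle V-W,Y-W\rangle\le\frac{2r}{p+r}\|Y-W\|^2$. If $w_p=0$, then $\tau\ge\sigma_p\ge0$ and $W$ is the exact projection, so this holds. Otherwise, put $y_i:=a_i^TYb_i$ and $\beta:=1-\sum_{i\le p}y_i$. Since $\sum_i|y_i|\le1$,
$$
\langle V-W,Y-W\rangle=-\tau\beta+\sum_{i>p}\sigma_iy_i\le(\sigma_p-\tau)\beta=w_p\beta .
$$
Let $\tilde X$ denote the positive semidefinite part of $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, and let $z_i^\pm:=(a_i,\pm b_i)/\sqrt2$. Then $\tilde W=\sum_{i\le p}w_iz_i^+(z_i^+)^T$, and $\tilde Y$ has trace one and rank at most $r$. Moreover, $y_i=(z_i^+)^T\tilde Yz_i^+-(z_i^-)^T\tilde Yz_i^-$. Hence $\beta\le2\langle\Pi,\tilde Y\rangle$, where $\Pi$ projects onto $\ker\tilde W$. Lemma~\ref{le:key} gives $w_p\beta\le\frac{2r}{p+r}\|\tilde Y-\tilde W\|^2$.

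The negative part of the block matrix is $J\tilde XJ$, with $J=\mathrm{diag}(I,-I)$. Firm nonexpansiveness of the projection onto the semidefinite cone therefore gives $2\|\tilde Y-\tilde W\|^2\le2\|Y-W\|^2$, which completes the proof.
\end{proof}

\section{Truncated gradient projection employing an Armijo-type search}\label{sec:armijo}
We return to \eqref{eq:P} and drop strong convexity. In this section $f$ is convex with $L$-Lipschitz gradient, $\Omega^*\subset C_r$, and $f$ has quadratic growth with constant $\mu>0$:
\begin{equation}\label{eq:QG}
f(X)-f^*\ge\frac\mu2\dist(X,\Omega^*)^2,\qquad\forall~X\in C .
\end{equation}
A search along the feasible direction, as in \cite{AFP}, would increase the rank of the iterates. We use instead the usual backtracking along the projection arc.

\begin{algorithm}[H]
\caption{Truncated gradient projection with backtracking}\label{alg:armijo}
\begin{algorithmic}
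\State \textbf{Step 0:} Choose $\bar\alpha>0$, $\theta\in(0,1)$, a rank $p$ and $X^0\in C$. Put $k=0$.
\State \textbf{Step 1:} For $\alpha=\bar\alpha,\theta\bar\alpha,\theta^2\bar\alpha,\dots$, compute $W\in\T_p(X^k-\alpha\nabla f(X^k))$ until
\begin{equation}\label{eq:test}
f(W)\le f(X^k)+\langle\nabla f(X^k),W-X^k\rangle+\frac1{2\alpha}\|W-X^k\|^2 .
\end{equation}
\State \textbf{Step 2:} Put $X^{k+1}:=W$, increase $k$ by one and return to \textbf{Step~1}.
\end{algorithmic}
\end{algorithm}

Inequality \eqref{eq:test} holds whenever $\alpha\le1/L$. Every accepted step is therefore at least $\alpha_{\min}:=\min\{\bar\alpha,\theta/L\}$.

\begin{theorem}\label{th:armijo}
Assume that $p>r$ and $\sigma:=1+\alpha_{\min}\mu-2r/(p+r)>1$. Then the sequence generated by Algorithm~\ref{alg:armijo} converges to a point of $\Omega^*$, and for all $k\ge0$,
$$
\dist(X^k,\Omega^*)^2\le2\sigma^{-k},\qquad f(X^{k+1})-f^*\le\sigma^{-k}/\alpha_{\min}.
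$$
If $\bar\alpha\ge1/L$, the condition $\sigma>1$ holds for $p\ge2\kappa r/\theta$.
\end{theorem}
\begin{proof}
Let $\alpha$ be the step accepted at iteration $k$, and write $W:=X^{k+1}$ and $V:=X^k-\alpha\nabla f(X^k)$. Let $Y$ be the point of $\Omega^*$ nearest to $X^k$, and put $d_k:=\|X^k-Y\|$ and $\gamma:=r/(p+r)<1/2$. By \eqref{eq:test}, convexity and Theorem~\ref{th:rel}(b),
\begin{align*}
2\alpha\,(f(W)-f^*)&\le2\langle X^k-V,W-Y\rangle+\|W-X^k\|^2\\
&=d_k^2-\|W-Y\|^2+2\langle V-W,Y-W\rangle\le d_k^2-(1-2\gamma)\|W-Y\|^2 .
\end{align*}
Using \eqref{eq:QG} and $\|W-Y\|\ge d_{k+1}$, we get $\sigma d_{k+1}^2\le d_k^2$. Both bounds follow, since $d_0^2\le2$. The same display gives $\|X^{k+1}-X^k\|\le(1+(1-2\gamma)^{-1/2})d_k$. These steps are summable, so the sequence converges, and its limit lies in the closed set $\Omega^*$.
\end{proof}

\section{The factorized problem}\label{sec:BM}
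For twice continuously differentiable $f$, consider
\begin{equation}\label{eq:BM}
\min\{f(UU^T):~U\in\R^{n\times p},\ \|U\|=1\}.
\end{equation}
Write $X=UU^T$ and $S:=\nabla f(X)-\langle\nabla f(X),X\rangle I$. A feasible $U$ is a \emph{second-order critical point} if, along every great circle through $U$, the objective has zero first derivative and nonnegative second derivative at $U$. Equivalently, $SU=0$ and
\begin{equation}\label{eq:soc}
2\langle S,DD^T\rangle+\langle\nabla^2f(X)H,H\rangle\ge0,\qquad H:=UD^T+DU^T,
\end{equation}
for all $D\in\R^{n\times p}$ with $\langle D,U\rangle=0$. The test direction in the next proof is classical. It is used in \cite{JBAS} for rank-deficient factors, and in \cite{HLB} to relate such points to fixed points of projected gradient descent.

\begin{theorem}\label{th:BM}
Let $r\le p\le n$.
\begin{itemize}
\item[(i)] If $p>(\kappa-1)r$ and $f\in\F$ is twice continuously differentiable, then every second-order critical point of \eqref{eq:BM} satisfies $UU^T=X^*$.
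\item[(ii)] If $p\le(\kappa-1)r$ and $n\ge p+r$, then for the quadratic \eqref{eq:fbar} there is a second-order critical point with $UU^T\ne X^*$. It is a local minimizer if $p<(\kappa-1)r$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $U$ be second-order critical. Let $w$ be the least eigenvalue of $U^TU$, with unit eigenvector $v$. For a unit vector $z\in\ker X$, the direction $D=zv^T$ is orthogonal to $U$ and gives $\|H\|^2=2w$. Hence \eqref{eq:soc} implies $z^TSz\ge-Lw$. Since $SX=0$, it follows that $S\succeq-Lw\Pi$, where $\Pi$ projects onto $\ker X$. Therefore,
\begin{equation}\label{eq:BMineq}
\langle\nabla f(X),X-Y\rangle=-\langle S,Y\rangle\le Lw\langle\Pi,Y\rangle\le\frac{Lr}{p+r}\|X-Y\|^2,\qquad\forall~Y\in C_r .
\end{equation}
The last inequality is trivial if $w=0$. If $w>0$, then $X$ has rank $p$ and Lemma~\ref{le:key} applies. On the other hand, optimality of $X^*$ and strong convexity give
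$$
\langle\nabla f(X),X-X^*\rangle\ge\langle\nabla f(X)-\nabla f(X^*),X-X^*\rangle\ge\mu\|X-X^*\|^2 .
$$
The hypothesis of (i) says that $Lr/(p+r)<\mu$, so $X=X^*$.

For (ii), take $U$ with $UU^T=\bar X$. By Proposition~\ref{pr:ex}(ii), at distance $t$ along a great circle the objective is at least $\bar f(\bar X)-\mathcal O(t^4)$. Thus $U$ is second-order critical. If $p<(\kappa-1)r$, the same proposition shows that $\bar X$ is a strict local minimizer of $\bar f$ on $C_p$, so $U$ is a local minimizer of \eqref{eq:BM}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:BMineq} uses only the upper bound $L$ on the Hessian. Under the assumptions of section~\ref{sec:armijo}, take $Y$ to be the solution nearest to $X$. Then convexity and \eqref{eq:QG} show that all second-order critical points are optimal when $p\ge r$ and $p>(2\kappa-1)r$. For strongly convex $f$ with a solution of arbitrary rank, \eqref{eq:BMineq} gives $f(UU^T)\le\min_{C_r}f$ whenever $p\ge(2\kappa-1)r$.
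\end{remark}

\section{Rank threshold for arbitrary first-order methods}\label{sec:oracle}
We now ask whether a different algorithm could work with a smaller rank. A \emph{rank-$p$ method} is any algorithm, possibly randomized, that learns about $f$ only by requesting $(f(X),\nabla f(X))$ at points $X\in C_p$. It knows $n$, $\mu$, $L$ and $r$. Its other computations are unrestricted, and its output may have any rank. Algorithm~\ref{alg:const} with $p_k=p$ and Algorithm~\ref{alg:armijo}, started in $C_p$, are of this type, as are feasible first-order methods for \eqref{eq:BM}.

The next lemma shows that random rounding improves the factor $1+r/p$ to its square root.

\begin{lemma}\label{le:round}
Let $r\le p$. For every $Z\in\Sn$ there is a random matrix $W$, taking finitely many values in $C_p$, such that
$$
\E\|W-Y\|^2\le\Big(1+\frac rp\Big)\|Z-Y\|^2,\qquad\forall~Y\in C_r .
$$
\end{lemma}
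\begin{proof}
The function $K(W,Y):=\|W-Y\|^2-(1+r/p)\|Z-Y\|^2$ is continuous on the compact set $C_p\times C_r$. Let $Y$ be any random element of $C_r$, with mean $\bar Y$ and variance $\nu:=\E\|Y-\bar Y\|^2$. Take $W\in\T_p(\bar Y)$. Taking expectations in \eqref{eq:intro} with $V=\bar Y$ gives
$$
\|\bar Y-W\|^2\le\frac r{p+r}\big(\|\bar Y-W\|^2+\nu\big),
$$
that is, $\|\bar Y-W\|^2\le(r/p)\nu$. Hence $\E\|W-Y\|^2\le(1+r/p)\nu\le(1+r/p)\E\|Z-Y\|^2$.

Thus every distribution of $Y$ has a response $W$ with $\E K(W,Y)\le0$. By the minimax theorem for continuous zero-sum games on compact sets \cite{Glicksberg}, some distribution of $W$ has $\E K(W,Y)\le0$ for all $Y\in C_r$. This expectation depends on the distribution only through $\E W$ and $\E\|W\|^2$. By Carath\'eodory's theorem, its support can be taken finite.
\end{proof}

\begin{theorem}\label{th:oracle}
Let $r\le p\le n$, $\delta:=(\kappa-1)/(\kappa+1)$ and $p^*:=(\kappa-1)^2r/(4\kappa)$.
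\begin{itemize}
\item[(i)] If $p>p^*$, then $\eta:=(1+r/p)\delta^2<1$. There is a rank-$p$ method whose output $X^k$ after $k$ requests satisfies $\E\|X^k-X^*\|^2\le2\eta^k$ for all $f\in\F$.
\item[(ii)] If $p<p^*$, there is $s>0$, depending only on $\kappa$, $p$ and $r$, with the following property. For every rank-$p$ method that makes at most $N$ requests, there is $f\in\F$ on which its output $\hat X$ satisfies
$$
\mathbb P\Big(\|\hat X-X^*\|^2<\frac1{2r}\Big)\le\sqrt2\,(N+1)\,e^{-sn/4}.
$$
\end{itemize}
\end{theorem}
\begin{proof}
Since $\delta^2/(1-\delta^2)=(\kappa-1)^2/(4\kappa)$, the inequalities $p>p^*$ and $\eta<1$ are equivalent. Take $\alpha=2/(L+\mu)$, so that $q(\alpha)=\delta$, and $X^0\in C_p$. Given $X^k$, put $Z^k:=P_C(X^k-\alpha\nabla f(X^k))$ and draw $X^{k+1}$ according to Lemma~\ref{le:round} with $Z=Z^k$. Lemma~\ref{le:contr} gives $\|Z^k-X^*\|\le\delta\|X^k-X^*\|$. Hence $\E\|X^{k+1}-X^*\|^2\le\eta\,\E\|X^k-X^*\|^2$, which proves (i).

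For (ii) we hide the solution in a random subspace, a standard device in oracle lower bounds; see \cite{NY}. The condition $p<p^*$ means $\ell^2/p>\mu L/r$, so
$$
s:=\min\Big\{\frac1{4r},\ \frac1{2L\ell}\Big(\frac{\ell^2}{p}-\frac{\mu L}{r}\Big)\Big\}>0 .
$$

\emph{The hard functions.} Let $Y$ be $1/r$ times an orthogonal projector of rank $r$, and let $\mathcal Z_Y:=\{X\in C_p:\langle X,Y\rangle\le s\}$. Note that $Y\notin\mathcal Z_Y$. Define $g=0$ and $G=0$ on $\mathcal Z_Y$, and
$$
g(Y):=-\frac h{2r},\qquad G(Y):=-hY .
$$
Condition \eqref{eq:ext} is symmetric in its two points, and it is trivial for two points of $\mathcal Z_Y$. Consider the pair $(X,Y)$ with $X\in\mathcal Z_Y$, and let $t:=\langle X,Y\rangle\in[0,s]$. The left-hand side of \eqref{eq:ext} equals $ht/2$. Since $\|X\|^2\ge1/p$ and $h^2-\ell^2=\mu L$, the right-hand side is at least
$$
\frac\ell4\Big(\frac1p+\frac1r-2t\Big)-\frac{h^2}{4\ell r}=\frac1{4\ell}\Big(\frac{\ell^2}p-\frac{\mu L}r\Big)-\frac{\ell t}2\ge\frac{(L-\ell)t}{2}=\frac{ht}{2}.
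$$
Theorem~\ref{th:ext} therefore extends $g$ to $\Sn$ with an $\ell$-Lipschitz gradient. Put $f_0(X):=\frac h2\|X\|^2$ and $f_Y:=f_0+g$. Then $f_Y$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\nabla f_Y(Y)=0$. Thus $f_Y\in\F$ and $X^*=Y$. The values and gradients of $f_Y$ and $f_0$ agree on $\mathcal Z_Y$.

\emph{The choice of $Y$.} Let $Y=\frac1r\sum_{j\le r}u_ju_j^T$ for a uniformly random orthonormal family $(u_j)$. For a fixed unit vector $z$ and $m\ge1$,
$$
\E(z^Tu_j)^{2m}=\frac{(2m-1)!!}{n(n+2)\cdots(n+2m-2)}\le\frac{(2m-1)!!}{n^m}.
$$
Comparison with a standard Gaussian variable gives $\E\exp(n(z^Tu_j)^2/4)\le\sqrt2$. For fixed $X\in C$, the number $\langle X,Y\rangle$ is a convex combination of such squares. The inequalities of Jensen and Markov yield
\begin{equation}\label{eq:tail}
\mathbb P\big(\langle X,Y\rangle>s\big)\le\sqrt2\,e^{-sn/4}.
\end{equation}
Run the method on $f_0$, independently of $Y$. Call the run \emph{blind} if every requested point, and also $P_C(\hat X)$, has inner product at most $s$ with $Y$. By \eqref{eq:tail} and a union bound, the run fails to be blind with probability at most $\sqrt2(N+1)e^{-sn/4}$. By averaging, we can fix one $Y$ for which this bound holds over the randomness of the method alone.

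A blind run is also the run on $f_Y$ with the same random choices, because all answers coincide. On such a run,
$$
\|\hat X-Y\|^2\ge\|P_C(\hat X)-Y\|^2\ge\frac1r-2s\ge\frac1{2r}.
$$
This proves (ii) with $f=f_Y$.
\end{proof}

\begin{remark}
With $t=(p+r)/r$, the condition $p>p^*$ becomes $\delta<\sqrt{(t-1)/t}$. The same expression appears in the sharp restricted isometry condition of Cai and Zhang \cite{CaiZhang} for recovery by convex relaxation. The method in (i) serves to locate the threshold. It uses exact projections and a nonexplicit rounding, so it is not a practical substitute for Algorithm~\ref{alg:const}.
\end{remark}

\section{Conclusions}\label{sec:concl}
On the spectrahedron, truncating the projection at rank $p$ multiplies its Lipschitz constant at a rank-$r$ solution by at most $1+r/p$, and this factor is attained. From the underlying inequality we obtained exact rank thresholds, all linear in $\kappa$, for gradient projection, for the factorized problem, and for arbitrary first-order methods. We also showed that the adaptive method of \cite{AFP} identifies the rank of the solution without strict complementarity.

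Some cases remain open. Theorem~\ref{th:oracle} does not decide the equality $p=p^*$, and the threshold in Theorem~\ref{th:fixed} is proved exact only for $\alpha\le2/(L+\mu)$. We do not claim that the constants under quadratic growth or on the trace-norm ball are optimal. Finally, the leading eigenpairs were assumed to be computed exactly.

\end{document}
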